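# A Separation of Deterministic and Randomised Subspace Optimisation for Nonsmooth Convex Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

Subspace methods minimise a convex function of $m$ variables through a sequence of problems in few coordinates. We measure their work by the total dimension of these problems. For 1-Lipschitz functions with a minimiser in the unit ball, the subgradient method reaches accuracy $\varepsilon$ with work $O(m/\varepsilon^2)$. We prove that no deterministic method improves on this order if $m\ge C\varepsilon^{-6}\ln Q$, where $Q$ bounds the number of oracle calls. The bound covers every rule for selecting subspaces of up to $m/8$ coordinates, even when the oracle supplies exact subspace minimisers and whole subdifferentials. It also persists for methods with up to $c\varepsilon^6m$ random bits. In contrast, we give a randomised method that, in exact real arithmetic, needs only $O((m/\varepsilon)\ln(m/\varepsilon))$ work. We also show that randomised methods need work $\Omega(m\varepsilon^{-2/3})$ in high dimension, and that descent methods need work $\Omega(m/\varepsilon)$.

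**Keywords:** subspace optimisation, coordinate descent, oracle complexity, randomisation
**MSC 2020:** 90C25; 68Q25, 65K05, 90C06

## 1 Introduction

Let $M=\{1,\dots,m\}$ with $m\ge8$, and let $\mathcal F_m$ consist of the convex functions $f\colon\mathbb R^M\to\mathbb R$ that are 1-Lipschitz in the Euclidean norm and have a minimiser in the unit ball. For $f\in\mathcal F_m$ put

$$f^*:=\min\{f(y)\colon y\in\mathbb R^M\}.\tag{P}$$

We seek an *$\varepsilon$-minimiser* of (P), that is, a point with $f(y)\le f^*+\varepsilon$. The subgradient method finds one in $O(\varepsilon^{-2})$ steps, each of which may change all $m$ coordinates.

In Lagrangian relaxation and other large scale applications, re-evaluating $f$ after a few coordinates have changed is often much cheaper than evaluating it afresh. With this in mind, Fischer and Helmberg [12] let asynchronous processes select coordinate subspaces greedily, optimise over them, and learn from failures which coordinates belong together. They prove convergence for general convex functions, but no complexity bound. We ask whether any scheme of this kind can manage with substantially fewer than $m/\varepsilon^2$ coordinate changes.

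A *subspace method* keeps a set of *visited* points, initially $\{0\}$, and repeats three steps.

**1. Subspace selection.** The method picks a visited point $\hat y$ and a set $J\subseteq M$ with $1\le|J|\le m/8$. This opens the subspace $\mathcal L(J,\hat y):=\hat y+\operatorname{span}\{e_j\colon j\in J\}$ and adds $|J|$ to the *work*.

**2. Subspace optimisation.** The method makes a sequence of adaptively chosen *probes*. A probe names a closed convex function $\psi\colon\mathbb R^M\to[0,\infty]$ that is finite somewhere on the subspace. The oracle returns a minimiser $y$ of $f+\psi$ on the subspace, if there is one, together with $f(y)$ and $\partial f(y)$. It may choose among the minimisers depending on the history.

**3. Subspace update.** The returned points become visited, and all answers are stored.

Indicator functions of points give ordinary evaluations, $\psi=0$ gives exact subspace minimisation, and quadratic $\psi$ give exact proximal steps. Probes and computations add no work. We write $Q\ge2$ for a bound on the number of probes. Throughout, $0<\varepsilon\le1/500$, and $c,C$ denote positive absolute constants.

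The main result says that deterministic selection rules, however elaborate, gain nothing in the worst case.

**Theorem 1.** *Consider a subspace method that uses at most $b\ge0$ random bits, and let $m\ge C\varepsilon^{-6}(b+\ln Q)$. There are an $f\in\mathcal F_m$ and an oracle for it such that, for every value of the random bits, the method visits no $\varepsilon$-minimiser within $Q$ probes and work $cm/\varepsilon^2$.*

For polynomially many probes and large $m$, the deterministic complexity is therefore $\Theta(m/\varepsilon^2)$. With enough randomness the answer changes.

**Theorem 2.** *There is a randomised subspace method, working in exact real arithmetic, that visits an $\varepsilon$-minimiser of any $f\in\mathcal F_m$ with probability at least $2/3$ within work $C\frac m\varepsilon\ln\frac m\varepsilon$ and $C\frac m\varepsilon\ln^2\frac m\varepsilon$ probes. All its subspaces are lines and all its probes are ordinary evaluations.*

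*The method begins by moving to a random point of norm at most $\varepsilon$. If $\{f\le f(0)+\varepsilon\}$ lies in the ball of radius $3$, each later change of its centre alters one coordinate and decreases $f$.*

The third result bounds what randomisation can achieve.

**Theorem 3.**

*(i) Let $m\ge C\varepsilon^{-2}\ln(Q/\varepsilon)$. For every randomised subspace method there are an $f\in\mathcal F_m$ and an oracle for which it visits an $\varepsilon$-minimiser within $Q$ probes and work $cm\varepsilon^{-2/3}$ with probability at most $1/3$.*

*(ii) Let $m\ge C\varepsilon^{-12}\ln^4(Q/\varepsilon)$. Suppose a randomised method proceeds in rounds, opening several subspaces with $|J|\le m/8$ and arbitrary base points at the start of each round. Suppose it uses at most $Q$ subspaces and $Q$ probes in total. For some $f\in\mathcal F_m$ and some oracle, it visits an $\varepsilon$-minimiser within $c\varepsilon^{-2}$ rounds with probability at most $1/3$.*

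*(iii) There is an $f\in\mathcal F_m$ satisfying the level set condition of Theorem 2 with the following property. Every sequence that leads from a point of norm at most $\varepsilon$ to an $\varepsilon$-minimiser, never increases $f$, and changes at most $m/8$ coordinates per step, changes at least $cm/\varepsilon$ coordinates in total.*

Thus Theorem 2 is optimal up to a logarithm among descent methods. For unrestricted randomised methods we leave the exponent of $1/\varepsilon$ open between $2/3$ and $1$. All statements concern work and oracle calls, not running time or finite precision.

The difficulty in Theorem 1 is that the method may collect far more than $m$ subgradients. The usual adversary, which hides new pieces of $f$ orthogonally to all earlier queries, therefore runs out of dimensions. Moreover, one sparse move is enough to uncover the next linear piece. Our adversary uses nonlinear pieces that correct sparse moves as a code corrects errors, and each piece absorbs all points visited before it. Section 2 collects the common setup and Section 3 gives this construction. Section 4 proves Theorem 2 and Section 5 proves Theorem 3.

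**Literature review.** Exact block minimisation can stall on nonsmooth convex functions; see [24] for the structure of the resulting local minima. Coordinate subgradient methods [9, 20, 26] avoid stalling, with guarantees of order $\varepsilon^{-2}$ in the accuracy. Faster coordinate methods use smoothing or proximal operators of a known decomposition [2, 7]. Dong et al. [10] obtain logarithmic dependence on the accuracy when $f$ is a sum of low-dimensional functions with separate oracles. Theorem 2 assumes no such structure. Randomisation is known to help for finite sums [25], and random coordinate descent can be much faster than cyclic coordinate descent on quadratics [22]. We know of no earlier separation that covers all deterministic coordinate selection rules.

Our hard functions are maxima of pieces with decreasing offsets, following Nemirovski [19]; see also [4]. Confining informative queries to a subspace appears in the memory lower bounds of [17]. The exponent in Theorem 3(i) is that of ball oracles [6]. Correcting sparse errors over the reals is the subject of [5], and obtaining stable decoders by Lipschitz extension is an idea from [8].

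The method of Section 4 combines over-relaxation across a level set [1, 18], annealing [15], event rates like those of the zig-zag process [3], and motion towards a dual averaging point [21]. Its analysis is in the spirit of Jarzynski's identity [14].

## 2 The Subspace Framework

An evaluation at an arbitrary point can be arranged with work at most $m$ and at most 16 probes, by changing the coordinates in groups. So the subgradient method is a subspace method of work $O(m/\varepsilon^2)$, and requiring the output to be visited costs at most $m$.

The algorithm of [12] fits the model once the timing of its processes is fixed. List the processes in the order in which they start, and regard each write to the centre as a further subspace problem on the same coordinates. A process on more than $m/8$ coordinates is charged its dimension for each evaluation.

We split a run greedily into *phases*, which are maximal groups of consecutive subspace problems with total work at most $m/8$. The phase of a subspace problem is known when it is opened. Let

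$$\Sigma:=\{e\in\mathbb R^M\colon e\text{ has at most }m/4\text{ nonzero entries}\}.$$

For $a\in\mathbb R^M$ let $\check a$ arise by setting $\lfloor m/8\rfloor$ entries of largest modulus to zero, with ties broken by index.

**Observation 4.**

*(i) A run of work at most $Nm/16$, $N\in\mathbb N$, has at most $N$ phases.*

*(ii) If $y$ is visited in phase $\sigma$ and $\|y\|\le2$, then some point $a$ visited before phase $\sigma$ satisfies $\|\check a\|\le2$ and $y\in\check a+\Sigma$.*

**Proof.** Two consecutive phases have work more than $m/8$, and $N+1$ phases contain at least $N/2$ disjoint such pairs. This gives (i).

For (ii), trace the base points back to a point $a$ visited before the phase. It differs from $y$ only on a set $J$ with $|J|\le m/8$. Hence $\|\check a\|\le\|a_{M\setminus J}\|\le2$ and $y-\check a\in\Sigma$. □

Our oracle lower bounds share the following form. Fix $N\in\mathbb N$ and $0<\alpha\le1$, and put $\eta:=\alpha/(8N)$. Suppose that convex 1-Lipschitz functions $h_1,\dots,h_N$ and a point $y^*$ satisfy

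$$\|y^*\|\le\tfrac12,\qquad h_i(0)\le0,\qquad h_i(y^*)\le-\alpha\qquad(i=1,\dots,N).\tag{1}$$

Define

$$f_\sigma(y):=\max\Big\{\|y\|-1,\ \tfrac12\max_{i\le\sigma}\big(h_i(y)-3i\eta\big)\Big\},\qquad f:=f_N.\tag{2}$$

Call $y$ *$\sigma$-blind* if $\|y\|>2$, or if

$$h_\sigma(y)\ge-\eta\quad\text{and}\quad h_i(y)\le h_\sigma(y)+2\eta\ \text{ for all }i>\sigma.$$

**Observation 5.** *We have $f\in\mathcal F_m$. If $y$ is $\sigma$-blind, then $f=f_\sigma$ near $y$ and $f(y)-f^*\ge\alpha/4$.*

**Proof.** By (1), $f(y^*)\le-\alpha/2<0$. The term $\|y\|-1$ therefore forces the minimum to be attained in the unit ball.

If $\|y\|>2$, this term is positive and strictly exceeds $\|y\|/2\ge h_i(y)/2$ for all $i$, which proves both claims. Otherwise $h_i(y)-3i\eta<h_\sigma(y)-3\sigma\eta$ for $i>\sigma$, and $f(y)\ge-(3N+1)\eta/2\ge-\alpha/4$. □

In the *ideal run* of a method, the probes of phase $\sigma\le N$ are answered for $f_\sigma$, using the minimiser of least norm. This exists because $f_\sigma$ is coercive and $\psi\ge0$.

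Suppose every point returned in phase $\sigma$ is $\sigma$-blind, for all $\sigma\le N$. Then $f$ equals $f_\sigma$ near that point and $f\ge f_\sigma$ everywhere, so all answers are also correct for $f$. Equip $f$ with the oracle that gives the ideal answer whenever it is correct. The ideal run is then the actual run, and its first $N$ phases visit only points with $f(y)-f^*\ge\alpha/4$.

## 3 Deterministic Subspace Methods

### 3.1 A Stable Decoder

We use three classical results.

- *Dvoretzky's theorem for $\ell_1^m$* [11]. There is an absolute $c_0>0$ such that $\mathbb R^M$ has a linear subspace $D$ with $\dim D\ge c_0m$ and $\|x\|_1\ge\frac34\sqrt m\,\|x\|$ for all $x\in D$. (Any constant below $\sqrt{2/\pi}$ could replace $\frac34$.)
- *Kirszbraun's theorem* [16]. A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.
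- *The Sudakov–Fernique inequality* [23, Section 7.2]. If centred Gaussian processes satisfy $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\sup_uX_u\le\mathbb E\sup_uY_u$.

Fix such a subspace $D$ and put $\kappa:=1/25$.

**Lemma 6.** *There is a $\kappa^{-1}$-Lipschitz map $\operatorname{dec}\colon\mathbb R^M\to D$ with $\operatorname{dec}(0)=0$ and*

$$\kappa\|\operatorname{dec}(u)-x\|\le\|u+e-x\|\qquad\text{for all }u\in\mathbb R^M,\ e\in\Sigma,\ x\in D.\tag{3}$$

**Proof.** Let $x\in D$ and let $e$ be supported on a set $I$ with $|I|\le m/2$. Then

$$\sqrt m\,\|x+e\|\ge\|x\|_1-\|x_I\|_1\ge\Big(\tfrac34-\tfrac1{\sqrt2}\Big)\sqrt m\,\|x\|\ge\kappa\sqrt m\,\|x\|.$$

Applied to differences, this shows that $x+e\mapsto x$ is well defined and $\kappa^{-1}$-Lipschitz on $D+\Sigma$. Extend it by Kirszbraun's theorem. Since $\operatorname{dec}(x-e)=x$ for $e\in\Sigma$, inequality (3) follows. □

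### 3.2 Absorbing the Visited Points

The next lemma constructs one piece of the hard function. The piece decreases at a constant rate along some direction of $D$. Yet no sparse move from a given set of points makes it noticeably negative.

**Lemma 7.** *Let $A\ni0$ be a set of at most $q$ points of norm at most $2$, and let $D'\subseteq D$ be a subspace of dimension $n\ge1$. There are a unit vector $v\in D'$ and a convex 1-Lipschitz function $h$ such that*

*(i) $h\le0$ on $\operatorname{conv}A$,*

*(ii) $h(x)\le\kappa\langle v,x\rangle$ for all $x\in D$,*

*(iii) $h\ge-8\sqrt{(\ln q)/n}$ on $\operatorname{conv}A+\Sigma$.*

**Proof.** Put $H:=\operatorname{conv}A$. Let $\zeta$ and $\zeta'$ be standard Gaussian vectors in $D'$ and $\mathbb R^M$, respectively. As $\kappa\operatorname{dec}$ is 1-Lipschitz, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_{u\in H-H}\langle\zeta,-\kappa\operatorname{dec}(u)\rangle\le\mathbb E\sup_{u\in H-H}\langle\zeta',u\rangle=2\,\mathbb E\max_{a\in A}\langle\zeta',a\rangle\le4\sqrt{2\ln q}.$$

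The length of $\zeta$ is independent of its direction and has mean at least $\sqrt{n/2}$. Hence some unit vector $v\in D'$ satisfies

$$\kappa\langle v,\operatorname{dec}(u)\rangle\ge-8\sqrt{(\ln q)/n}\qquad\text{for all }u\in H-H.\tag{4}$$

Define

$$h(y):=\inf\{\kappa\langle v,x\rangle+\|y-a-x\|\colon x\in D,\ a\in H\}.$$

The expression in braces is at least $\kappa\langle v,y-a\rangle$, so $h$ is finite. It is convex as a partial infimum of a jointly convex function, and it is 1-Lipschitz. The choices $(x,a)=(0,y)$ and $(x,a)=(y,0)$ give (i) and (ii).

For (iii) let $y=a'+e$ with $a'\in H$ and $e\in\Sigma$. Given $x\in D$ and $a\in H$, put $u:=a'-a$. By (3),

$$\kappa\langle v,x\rangle+\|y-a-x\|\ge\kappa\langle v,x\rangle+\kappa\|\operatorname{dec}(u)-x\|\ge\kappa\langle v,\operatorname{dec}(u)\rangle.$$

Now apply (4). □

Property (iii) holds for all sparse moves at once. So it does not matter that the method selects its subspaces after it has learned about $h$.

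### 3.3 The Resisting Oracle

**Proof of Theorem 1.** Put

$$N:=\lfloor(300\varepsilon)^{-2}\rfloor,\qquad\alpha:=\frac{\kappa}{2\sqrt N},\qquad\eta=\frac1{400N^{3/2}},\qquad q:=2(2^bQ+1).$$

Then $\alpha/4>\varepsilon$. If $C$ is large enough, the assumption on $m$ gives $\dim D>N$ and

$$8\sqrt{\frac{\ln q}{\dim D-N}}\le\eta.\tag{5}$$

We perform the ideal runs for all $2^b$ values of the random bits side by side, stopping each after $Q$ probes. The pieces $h_\sigma$ are defined as they are needed.

Suppose $h_1,\dots,h_{\sigma-1}$ and $v_1,\dots,v_{\sigma-1}$ are known. They determine all runs up to the beginning of their phase $\sigma$. Take all points $a$ visited so far in any run, together with the points $\check a$, and let $A_\sigma$ consist of those of norm at most 2. Then $0\in A_\sigma$ and $|A_\sigma|\le q$. Lemma 7, applied to $A_\sigma$ and $D\cap\{v_1,\dots,v_{\sigma-1}\}^\perp$, defines $v_\sigma$ and $h_\sigma$.

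The vectors $v_1,\dots,v_N$ are orthonormal. Put

$$y^*:=-\frac1{2\sqrt N}\sum_{i=1}^Nv_i\in D.\tag{6}$$

Parts (i) and (ii) of Lemma 7 show that (1) holds.

Let $y$ with $\|y\|\le2$ be returned in phase $\sigma$ of any run. By Observation 4(ii), $y\in A_\sigma+\Sigma$. Thus $h_\sigma(y)\ge-\eta$ by Lemma 7(iii) and (5). For $i>\sigma$ we have $y\in A_i$, so $h_i(y)\le0$. Hence $y$ is $\sigma$-blind.

By Section 2, all the ideal runs are actual runs on the single function $f$ of (2), and none visits an $\varepsilon$-minimiser in its first $N$ phases. By Observation 4(i), these phases cover the first $Nm/16\ge cm/\varepsilon^2$ units of work. □

**Remark 8.** If all returned points have norm at most 2, Theorem 1 remains true when base points may be arbitrary convex combinations of visited points. Indeed, the points of phase $\sigma$ then still lie in $\operatorname{conv}A_\sigma+\Sigma$. So free averaging steps do not help.

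## 4 A Randomised Method for General Convex Functions

To escape Theorem 1, a method must spread its iterates over more points than the adversary can absorb. The method below does so by keeping the density of its state bounded.

We first normalise. If the level set condition of Theorem 2 is not known to hold, evaluate $f(0)$ and replace $f(y)$ by $\max\{f(y),f(0)+\|y\|-2\}$. This function majorises $f$, agrees with it on the unit ball, and satisfies the condition. Now put

$$F(y):=f(6y)/6,\qquad X:=\{y\colon\|y\|\le\tfrac12\},\qquad\theta:=\varepsilon/3.$$

Then $F$ is convex, 1-Lipschitz and coercive. For every $y^0\in\theta X$ the level set $\{F\le F(y^0)\}$ lies in $X$. Write $F^*$ for the minimum of $F$, $g(y)$ for its subgradient of least norm at $y$, and $U$ for the unit ball. For real $\delta$ put $\delta^\pm:=\max\{\pm\delta,0\}$.

### 4.1 Subspace Selection

The method keeps a clock $t\ge1$, a centre $\hat y\in X$ and an aggregate subgradient $s$. The aggregate determines the *candidate* $\bar y(s):=-s/(2\|s\|)$, with $\bar y(0):=0$, which minimises $\langle s,\cdot\rangle$ on $X$. Coordinate $j$ is selected with probability $\delta_j^+$, where

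$$\delta_j=\delta_j(t,y,s):=g_j(y)\big(y_j-\bar y_j(s)\big)-\frac1t$$

is evaluated at $y=\hat y$. These probabilities sum to at most $\|g(\hat y)\|\,\|\hat y-\bar y(s)\|\le1$.

### 4.2 Subspace Optimisation and Subspace Update

Fix $t,s,j$ and a *descent parameter* $\varrho\in[\frac1{t+1},\frac1t]$. If $\delta_j(t,y,s)>0$, then $z:=|y_j-\bar y_j|$ is positive. Consider the half-line in $\mathcal L(\{j\},y)$ that contains $y$ and starts where the $j$-th coordinate equals $\bar y_j$. Let $p(r)$ be the value of $F$ at distance $r$ from its start, and put

$$\Phi(r):=p(r)-\varrho\ln r\qquad(r>0).$$

This function is strictly convex and tends to infinity at both ends. Let $z^*$ be its minimiser. From $\delta_j>0$ and $\varrho\le1/t$ we get $z\ge z^*$.

Let $z'\le z^*$ be the unique number with $\Phi(z')=\Phi(z)$. The *step* moves $y$ to the point $y'$ of the half-line at distance $z'$. With $\lambda:=\ln(z/z')\ge0$ we have

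$$F(y)-F(y')=\varrho\lambda.\tag{7}$$

So the step crosses the valley of $\Phi$ instead of stopping at its bottom, and $F$ does not increase.

**Algorithm 1:** RandomisedSubspace, with horizon $T$

1. Draw $\hat y$ uniformly from $\theta X$ and, independently, $\xi$ uniformly from $U$. Set $t\leftarrow1$ and $s\leftarrow\xi+g(\hat y)$.
2. Draw an exponential variable $\tau$ of mean 1. If $t+\tau>T$, return $\hat y$. Otherwise set $t\leftarrow t+\tau$ and $s\leftarrow s+\tau g(\hat y)$.
3. Select at most one coordinate, choosing $j$ with probability $\delta_j^+$.
4. If $j$ is selected, draw $\varrho$ uniformly from $[\frac1{t+1},\frac1t]$ and perform the step $\hat y\leftarrow\hat y'$.
5. Go to 2.

Apart from descent, the analysis uses one property of the step: it carries mass from the points with $\delta_j>0$ to those with $\delta_j<0$ in the right proportion.

**Lemma 9.** *Fix $t,s,j,\varrho$. For every Borel function $\chi\ge0$,*

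$$\int\delta_j^+(t,y,s)\,e^{-\lambda}\chi(y')\,dy\le\int\delta_j^-(t,y,s)\,\chi(y)\,dy.$$

**Proof.** By Fubini's theorem it suffices to consider one half-line, parametrised by $z$. For almost all $z$ we have $\delta_j=zp'(z)-1/t\le z\Phi'(z)$. Thus $\delta_j^+\le z\Phi'(z)$ for $z>z^*$, while $\delta_j^+=0$ and $\delta_j^-\ge-z\Phi'(z)$ for $z<z^*$. Since $e^{-\lambda}=z'/z$, the left side is at most

$$\int_{z^*}^\infty\Phi'(z)\,z'\chi(z')\,dz=\int_0^{z^*}\big(-\Phi'(r)\big)\,r\chi(r)\,dr\le\int_0^{z^*}\delta_j^-\,\chi(r)\,dr.$$

The equality follows by taking the value of $\Phi$ as the variable of integration on both sides. □

### 4.3 Convergence Analysis

Let $\hat y_t$ be the centre at clock time $t$, equal to the initial centre for $t\le1$. Put

$$s_t:=\xi+\int_0^tg(\hat y_\tau)\,d\tau,\qquad l_t:=\int_0^t\big(F(\hat y_\tau)-\langle g(\hat y_\tau),\hat y_\tau\rangle\big)\,d\tau,\qquad\Delta_t:=F(\hat y_t)-F^*.$$

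Steps in coordinate $j$ occur at rate $\delta_j^+(t,\hat y_t,s_t)$, and $(\hat y_t,s_t)$ lies in $Z_t:=X\times(1+t)U$. For $t\ge1$ define

$$E_t:=tF(\hat y_t)-l_t+\tfrac12\|s_t\|,\qquad W_t:=t^{-m}\exp(E_t+\Delta_t).$$

**Observation 10.**

*(i) $W_1\le e^{5/2}$ and $W_t\ge t^{-m}e^{t\Delta_t-1/2}$.*

*(ii) Between steps, $\frac d{dt}\ln W_t=\sum_j\delta_j$ almost everywhere.*

*(iii) A step multiplies $W_t$ by at most $e^{-\lambda}$.*

**Proof.** We have $E_1=\langle g(\hat y_1),\hat y_1\rangle+\frac12\|s_1\|\le\frac32$ and $\Delta_1\le1$. If $y^*\in X$ minimises $F$, the subgradient inequality gives $l_t+\langle s_t-\xi,y^*\rangle\le tF^*$. Hence $E_t\ge t\Delta_t-\frac12$, which proves (i).

Between steps, $\frac d{dt}E_t=\langle g(\hat y_t),\hat y_t-\bar y(s_t)\rangle=\sum_j\delta_j+m/t$. This is (ii). By (7), a step changes $\ln W_t$ by $-(t+1)\varrho\lambda\le-\lambda$. □

**Lemma 11.** *Let $\gamma:=e^{5/2}/\operatorname{vol}(\theta X\times U)$. For all $t\ge1$ and all Borel functions $\chi\ge0$,*

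$$\mathbb E\big[W_t\,\chi(\hat y_t,s_t)\big]\le\gamma\iint\chi(y,s)\,dy\,ds.$$

**Proof.** Put $\nu:=\sum_j\delta_j^-$. For $1\le\tau\le t$ define

$$\chi_\tau(y,s):=\exp\Big(-\int_\tau^t\nu\big(r,y,s+(r-\tau)g(y)\big)\,dr\Big)\,\chi\big(y,s+(t-\tau)g(y)\big).$$

In the absence of steps, $W$ grows at the logarithmic rate $\sum_j\delta_j$, while the probability that no step has occurred decays at the rate $\sum_j\delta_j^+$. The difference of these rates is $-\nu$. So, given the past up to $\tau$, the expectation of $W_t\chi(\hat y_t,s_t)$ on the event that $(\tau,t]$ contains no step is $W_\tau\chi_\tau(\hat y_\tau,s_\tau)$.

Let $n_t$ be the number of steps up to time $t$. We prove the claim with the expectation restricted to $\{n_t\le n\}$, for all $t$ and $\chi$, by induction on $n$. The case $n=-1$ is trivial. For $n\ge0$, decompose according to the time $\tau$ of the last step. By Observation 10(iii), the restricted expectation is at most

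$$\mathbb E\big[W_1\chi_1(\hat y_1,s_1)\big]+\int_1^t\mathbb E\Big[\mathbf 1_{\{n_\tau\le n-1\}}W_\tau\sum_j\delta_j^+\,\mathbb E_\varrho\big[e^{-\lambda}\chi_\tau(\hat y_\tau',s_\tau)\big]\Big]d\tau,$$

where $\lambda$ and $\hat y'_\tau$ refer to a step in coordinate $j$.

The shear $(y,\xi)\mapsto(y,\xi+g(y))$ preserves volume, so the first term is at most $\gamma\iint\chi_1$. By the induction hypothesis, followed by Lemma 9, the integrand of the second term is at most $\gamma\iint\nu(\tau,y,s)\chi_\tau(y,s)\,dy\,ds$.

In these integrals replace $s$ by $s-(t-\tau)g(y)$, with $\tau=1$ in the first term, and write $k(\tau):=\nu(\tau,y,s-(t-\tau)g(y))$. The resulting bound is

$$\gamma\iint\chi(y,s)\Big[e^{-\int_1^tk}+\int_1^tk(\tau)\,e^{-\int_\tau^tk}\,d\tau\Big]dy\,ds.$$

The bracket equals 1, which completes the induction. As $n_t$ is finite almost surely, the lemma follows by letting $n\to\infty$. □

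Combining this with Observation 10(i) gives the following.

**Corollary 12.** *Let $K(t):=3+m\ln(t(1+t)/\theta)$. For every Borel set $Z\subseteq Z_t$,*

$$\mathbb E\big[e^{t\Delta_t}\mathbf 1_Z(\hat y_t,s_t)\big]\le e^{K(t)}\,\frac{\operatorname{vol}Z}{\operatorname{vol}Z_t}.$$

It remains to carry out the step with few evaluations. This is the purpose of the random descent parameter.

**Lemma 13.** *Let $T\ge\max\{m,K(T)\}$. Algorithm 1 has a variant that uses $O(\ln T)$ evaluations per step, all on the selected line, and changes its centre only to points of smaller value. The variant can be coupled with Algorithm 1 so that both runs agree with probability at least $8/9$.*

**Proof.** Put $\lambda_0:=e^{-K(T)}/(36m^2T)$ and $\beta:=1/(144T^2(T+1))$.

First we exclude very short steps. If $\lambda<\lambda_0$, then $z^*\le z\le z^*+\lambda_0$, because $z\le1$. For fixed $t,s,j,\varrho$, the points of $X$ with such a step therefore occupy length at most $2\lambda_0$ on each line parallel to $e_j$. The projection of $X$ along $e_j$ has $(m-1)$-dimensional volume at most $m\operatorname{vol}X$. By Corollary 12, the expected number of steps with $\lambda<\lambda_0$ is at most $T\cdot m\cdot2m\lambda_0e^{K(T)}=1/18$.

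Next fix the state before a step and the selected coordinate. By Corollary 12, $F$ is almost surely differentiable at the centre, so $z>z^*$ for every admissible $\varrho$. For $x>0$ let

$$d(x):=p(z)-p(ze^{-x}).$$

Then $d(x)/x>\varrho$ for $x<\lambda$ and $d(x)/x<\varrho$ for $x>\lambda$. Moreover $\lambda\le T+1$, since $|d|\le1$.

Consequently $\omega:=\ln\lambda$ ranges over an interval on which $d(\lambda)/\lambda$ decreases from $\frac1t$ to $\frac1{t+1}$. On this interval $\omega$ has the density

$$t(t+1)\big(d(\lambda)/\lambda-d'(\lambda)\big).$$

The function $d'(x)=ze^{-x}p'(ze^{-x})$ has modulus at most 1 and total variation at most 3. Including the two jumps at the ends of the interval, the density has total variation at most $8T(T+1)$.

Divide the $\omega$-axis into cells of length $\beta$, with a grid point at $\ln\lambda_0$. Replacing $\omega$ by a uniform point of its cell changes its density by at most $8\beta T(T+1)$ in $L^1$. So the two variables can be coupled to differ with at most this probability. The expected number of steps is at most $T$, and thus some coupling fails with probability at most $1/18$.

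The variant finds the cell of $\omega$ by bisection among the cells that cover $[\ln\lambda_0,\ln(T+1)]$, testing whether $d(x)>\varrho x$. It then draws a uniform point of that cell and moves there if the value of $F$ is smaller. There are polynomially many cells in $T$, so $O(\ln T)$ evaluations suffice. Outside the two exceptional events the runs agree. □

**Proof of Theorem 2.** Choose $T=O(\frac m\varepsilon\ln\frac m\varepsilon)$ with $T\ge m$ and $K(T)+\ln9\le\varepsilon T/6$. Corollary 12 with $Z=Z_T$ and Markov's inequality give $\Delta_T\le\varepsilon/6$ with probability at least $8/9$. In that case $6\hat y_T$ is an $\varepsilon$-minimiser of $f$.

Run the variant of Lemma 13 and stop it after at most $9T$ steps. Algorithm 1 exceeds this limit with probability at most $1/9$, so the total failure probability is at most $1/3$. Reaching the initial centre takes $m$ single coordinate changes, and each step opens one line. □

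## 5 Limits of Randomisation

The first two parts of Theorem 3 use (2) with random pieces. We fix the random choices of the method and show that, with probability at least $2/3$ over the pieces, all points of the ideal run are blind. Averaging then yields one function that is hard for the randomised method.

**Proof of Theorem 3(i).** Let $N:=\lfloor(500\varepsilon)^{-2/3}\rfloor$, and let $v_1,\dots,v_N$ be a uniformly random orthonormal system in $D$. Put

$$h_i(y):=\frac1{2N}\Big(\kappa\langle v_i,y\rangle+\big(2(N-i)+1\big)\operatorname{dist}(y,D)\Big).$$

With $y^*$ from (6), condition (1) holds for $\alpha:=\kappa/(4N^{3/2})>4\varepsilon$.

The points visited before phase $\sigma$ of the ideal run depend only on $v_1,\dots,v_{\sigma-1}$. Given these vectors, each $v_i$ with $i\ge\sigma$ is uniform on the unit sphere of a space of dimension at least $n:=\dim D-N$.

Let $a$ be such a point with $\|\check a\|\le2$, so that $\kappa\|\operatorname{dec}(\check a)\|\le2$. By concentration on the sphere, the inequality

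$$\kappa|\langle v_i,\operatorname{dec}(\check a)\rangle|\le2N\eta=\alpha/4\tag{8}$$

fails with probability at most $2e^{-n\alpha^2/128}$. There are at most $N^2(Q+1)$ triples $(\sigma,i,a)$. For large $C$, all of them satisfy (8) with probability at least $2/3$.

Assume this, and let $y$ with $\|y\|\le2$ be returned in phase $\sigma$. Choose $a$ by Observation 4(ii). Let $x$ be the orthogonal projection of $y$ onto $D$, and put $d:=\|y-x\|$. Inequality (3) gives $\kappa\|\operatorname{dec}(\check a)-x\|\le d$. Hence $\kappa|\langle v_i,y\rangle|\le2N\eta+d$ for $i\ge\sigma$. It follows that

$$h_\sigma(y)\ge\tfrac{N-\sigma}Nd-\eta,\qquad h_i(y)\le\tfrac{N-\sigma}Nd+\eta\quad(i>\sigma).$$

So $y$ is $\sigma$-blind, and Observation 4(i) completes the proof. □

**Proof of Theorem 3(ii).** Here the rounds take the place of the phases. Let $N:=\lfloor(300\varepsilon)^{-2}\rfloor$ and $n:=\lfloor\sqrt m\rfloor$. Choose independent uniformly random sets $V_1,\dots,V_N\subseteq M$ of size $2n$, and put

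$$h_i(y):=\max\Big\{-\frac1{\sqrt n}\sum_{j\in I}y_j\colon I\subseteq V_i,\ |I|=n\Big\}.$$

Let $y^*$ equal $(8Nn)^{-1/2}$ on $\bigcup_iV_i$ and zero elsewhere. Then (1) holds with $\alpha:=(8N)^{-1/2}>4\varepsilon$.

Exponential moments of sums sampled without replacement are bounded by those for sampling with replacement [13, Theorem 4]. For fixed $a$ with $\|a\|\le2$ and fixed $J$ with $|J|\le m/8$, this gives

$$\mathbb E\,e^{\|a_{V_i}\|_1/2}\le(1+2/\sqrt m)^{2n}\le e^4,\qquad\mathbb E\,4^{|V_i\cap J|}\le(11/8)^{2n}\le2^n.$$

Therefore

$$\Pr\big[\|a_{V_i}\|_1>\eta\sqrt n\big]\le e^{4-\eta\sqrt n/2},\qquad\Pr\big[|V_i\cap J|>n\big]\le2^{-n}.\tag{9}$$

A subspace $\mathcal L(J,\hat y)$ opened in round $\sigma$ of the ideal run is independent of $V_\sigma$. Suppose it meets the ball of radius 2, and let $a$ equal $\hat y$ outside $J$ and zero on $J$. Then $\|a\|\le2$. Unless one of the events in (9) occurs, $V_\sigma\setminus J$ contains a set $I$ of size $n$, and this set shows that $h_\sigma\ge-\eta$ on the whole subspace.

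A point $y$ returned in round $\sigma$ is independent of $V_i$ for $i>\sigma$. If $\|y\|\le2$, then $h_i(y)\le\eta$ unless the first event in (9) occurs for $a=y$.

There are at most $(N+2)Q$ exceptional events, and $\eta\ge c\varepsilon^3$. For large $C$, none of them occurs with probability at least $2/3$, and then all returned points are blind. □

**Proof of Theorem 3(iii).** Let $u:=(1,\dots,1)/\sqrt m$ and

$$f(y):=\tfrac12\|y-\langle u,y\rangle u\|+4\varepsilon\,|\langle u,y\rangle-1|.$$

Then $f\in\mathcal F_m$, with $f^*=f(u)=0$ and $f(0)=4\varepsilon$. Every point with $f(y)\le5\varepsilon$ lies within $10\varepsilon$ of the line $\mathbb Ru$ and satisfies $|\langle u,y\rangle-1|\le5/4$. So the level set condition holds.

The sequence stays in this level set. Suppose two of its points $y,y'$ differ in at most $m/8$ coordinates. Restricting $y-y'$ to the other coordinates gives $\sqrt{7/8}\,|\langle u,y-y'\rangle|\le20\varepsilon$. Hence one phase changes $\langle u,y\rangle$ by at most $22\varepsilon$.

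This quantity has to grow from at most $\varepsilon$ to at least $3/4$, which takes at least $1/(36\varepsilon)$ phases. Observation 4(i) gives the claim. □

## References

[1] S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D*, 23:2901–2904, 1981.

[2] A. Alacaoglu, Q. Tran-Dinh, O. Fercoq, and V. Cevher. Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization. In *NeurIPS*, 2017.

[3] J. Bierkens, P. Fearnhead, and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 47(3):1288–1320, 2019.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

[5] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51(12):4203–4215, 2005.

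[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[7] F. Chorobura and I. Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640, 2024.

[8] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22:607–648, 2022.

[9] C. D. Dang and G. Lan. Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM J. Optim.*, 25(2):856–881, 2015.

[10] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[11] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139:53–94, 1977.

[12] F. Fischer and C. Helmberg. A parallel bundle framework for asynchronous subspace optimisation of nonsmooth convex functions. Preprint 2013-8, Fakultät für Mathematik, Technische Universität Chemnitz, 2013.

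[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[14] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 78:2690–2693, 1997.

[15] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 31(2):253–266, 2006.

[16] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22:77–108, 1934.

[17] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

[18] R. M. Neal. Slice sampling. *Ann. Statist.*, 31(3):705–767, 2003.

[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10(4):451–463, 1994.

[20] Yu. Nesterov. Subgradient methods for huge-scale optimization problems. *Math. Program.*, 146:275–297, 2014.

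[21] Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.*, 165:917–940, 2015.

[22] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 185:487–520, 2021.

[23] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[24] T. Werner and D. Průša. Relative interior rule in block-coordinate minimization. arXiv:1910.09488, 2019.

[25] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

[26] L. Zhao, D. Chen, D. Zhu, and X. Li. Randomized coordinate subgradient method for nonsmooth composite optimization. arXiv:2206.14981, 2022.
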